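# A short proof of the existence theorem for mathematical programs with a system of equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Lin's theorem that a mathematical program with a system of equilibrium constraints has a solution. The index set is arbitrary, the spaces are locally convex, the upper-level sets are compact and convex, and the constraint maps are continuous with nonempty compact convex values. The objective is lower semicontinuous. The constraint functions are upper semicontinuous and satisfy Lin's generalized convexity and nonnegativity conditions, except that quasiconcavity of the equilibrium functions is not needed. One covering lemma and one application of Brouwer's theorem on a simplex replace the KKM theorem, Himmelberg's theorem and all closed graph arguments.

**Keywords** Mathematical program with equilibrium constraints · Bilevel problem · Nash equilibrium constraints · Brouwer fixed point theorem

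## 1 Introduction

Fix an arbitrary index set $I$. For $i\in I$, let $X_i$ and $Y_i$ be nonempty convex subsets of locally convex spaces $E_i$ and $V_i$. Put $X=\prod_{i\in I}X_i$ and $Y=\prod_{i\in I}Y_i$. Given multivalued maps $T_i:X\multimap Y_i$ and real functions $f_i$ on $X\times Y_i\times Y_i$, $g_i$ on $X_i\times Y$ and $h$ on $X\times Y$, Lin [9] considered the following program with a system of equilibrium constraints of type I.

**MPSEC I:** minimize $h(x,y)$ over the points $(x,y)\in X\times Y$ such that, for every $i\in I$,
$$y_i\in T_i(x),\qquad g_i(x_i,y)\ge 0,\qquad f_i(x,y_i,v_i)\ge 0\quad\text{for all } v_i\in T_i(x).$$

The choice $f_i(x,y_i,v_i)=\varphi_i(x,v_i)-\varphi_i(x,y_i)$ gives a bilevel problem. In equilibrium constraints of type II, $f_i$ may depend on the whole of $y$. These include Nash equilibrium constraints.

The existence of feasible points for such programs was studied in [1, 10]. The main result of [9], Theorems 3.1 and 3.2 there, says that MPSEC I is feasible and solvable under compactness, semicontinuity and convexity assumptions, which we recall in Section 3. Its proof has two stages. Fan's KKM theorem [7] first solves the lower-level problem for each $x$ and $i$. The solution maps are then shown to be closed and upper semicontinuous, their product is treated with a lemma from [6], and Himmelberg's fixed point theorem [8] is applied. A further argument with nets shows that the feasible set is compact. Later short existence proofs for quasi-equilibrium problems [4, 5] also have two stages: an intersection argument, followed by a fixed point theorem of Kakutani type.

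Our proof has one stage and never solves the lower-level problem. If no point is feasible, then $X\times Y$ is covered by finitely many closed sets, each carrying a single reason for infeasibility. These sets define a multivalued map without fixed points, to which Brouwer's theorem nevertheless gives a fixed point. The same covering lemma shows that the feasible set is compact. Apart from Brouwer's theorem, we use only elementary topology.

Several ingredients are known. Lemma 2.1 and its proof are Browder's [3], in a form for finite covers (see also Park [11]). Gluing local convex-valued maps by intersecting them over a closed cover is the majorization technique of Borglin and Keiding [2] and Yannelis and Prabhakar [16]. Terkelsen [14] derived Fan's fixed point theorem directly from Brouwer's, and Urai [15] treated the theorems of Kakutani and Browder together through local conditions. That equilibria can exist without convex solution sets is familiar from the theory of abstract economies [12, 13]. Our contribution is to put all three kinds of constraint into one finite cover. The cover also supplies a finite set of test points, so $Y$ need not be compact and no approximation or passage to a limit is required.

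## 2 Preliminaries

All vector spaces are real, and products carry the product topology. No space is assumed to be Hausdorff.

A multivalued map $T$ is *upper semicontinuous* (u.s.c.) if $\{x:T(x)\subseteq U\}$ is open for every open set $U$. It is *lower semicontinuous* (l.s.c.) if $\{x:T(x)\cap U\ne\emptyset\}$ is open for every open set $U$, and *continuous* if it is both. We write $T^-(y)=\{x:y\in T(x)\}$.

We use Tychonoff's product theorem and three elementary facts.

- In a subset of a topological vector space, the closed neighborhoods of a point form a neighborhood base.
- In a topological vector space, an open set containing a compact set $K$ contains $K+W$ for some neighborhood $W$ of $0$.
- (Tube lemma) If $K$ is compact, an open subset of $K\times Y$ containing $K\times\{y\}$ contains $K\times D$ for some neighborhood $D$ of $y$.

**Theorem 2.1** (Brouwer) *Every continuous map of a finite-dimensional simplex into itself has a fixed point.*

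**Lemma 2.1** (Browder [3]) *Let $Z$ be a nonempty convex subset of a topological vector space, and let $P:Z\multimap Z$ have convex values. Suppose that there are $r_1,\dots,r_m\in Z$ such that the sets $P^-(r_j)$ are open in $Z$ and cover $Z$. Then $z\in P(z)$ for some $z\in Z$.*

*Proof* Let $\Delta$ be the standard simplex in $\mathbb R^m$, and put $\pi(\lambda)=\sum_j\lambda_jr_j$. Take a continuous partition of unity $\psi=(\psi_1,\dots,\psi_m)$ on $\Delta$ subordinate to the open sets $\pi^{-1}(P^-(r_j))$. By Theorem 2.1, $\psi(\lambda)=\lambda$ for some $\lambda\in\Delta$. Put $z=\pi(\lambda)$. Then $r_j\in P(z)$ whenever $\lambda_j>0$, so $z\in P(z)$ by convexity. ∎

## 3 Programs with a system of equilibrium constraints of type I

Let $Z=X\times Y$, and let $M\subseteq Z$ be the feasible set of MPSEC I.

**Theorem 3.1** *For each $i\in I$, let $X_i$ be a nonempty compact convex subset of a locally convex space $E_i$, and let $Y_i$ be a nonempty convex subset of a locally convex space $V_i$. Assume that, for each $i\in I$:*

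1. *$T_i:X\multimap Y_i$ is continuous and has nonempty compact convex values;*
2. *$f_i$ is u.s.c., is quasiconvex in its last variable, and satisfies $f_i(x,y_i,y_i)\ge0$ for all $(x,y_i)\in X\times Y_i$;*
3. *$g_i$ is u.s.c. and quasiconcave in its first variable, and the set $A_i(y)=\{a_i\in X_i:g_i(a_i,y)\ge0\}$ is nonempty for all $y\in Y$.*

*Then $M\ne\emptyset$.*

Theorem 3.1 of [9] assumes in addition that $E_i$ is Hausdorff, that $Y_i$ is closed, and that $f_i$ is quasiconcave in $y_i$. It is therefore contained in this statement.

For $z=(x,y)\in Z$, abbreviate $f_i(x,y_i,v_i)$ to $f_i(z,v_i)$, and put
$$T(x)=\prod_{i\in I}T_i(x),\qquad S(z)=\Big(\prod_{i\in I}A_i(y)\Big)\times T(x).$$
Thus $z\in M$ if and only if $z\in S(z)$ and $f_i(z,\cdot)\ge0$ on $T_i(x)$ for every $i$. The next definition records the two ways in which this can fail.

**Definition 3.1** A closed set $F\subseteq Z$ is *excluded*, with *witness* $C\subseteq Z$, if (a) holds or if (b$_i$) holds for some $i\in I$:

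- **(a)** $C$ is convex, $F\cap C=\emptyset$, and $S(z)\subseteq C$ for every $z\in F$.
- **(b$_i$)** $C=\{(a,v)\in Z:v_i\in N\}$ for a set $N\subseteq Y_i$ such that, for every $z=(x,y)\in F$, the set $N$ meets $T_i(x)$ and $f_i(z,\cdot)<0$ on $N$.

In both cases $F\cap M=\emptyset$.

**Lemma 3.1** *Under the assumptions of Theorem 3.1, let $\mathcal O$ be a family of open subsets of $Z$ that covers $M$. Then finitely many members of $\mathcal O$ and finitely many excluded sets together cover $Z$.*

*Proof* Fix $x^0\in X$, and put $K=\{x^0\}\times T(x^0)$. We first show that each point $p=(x^0,y^0)\in K\setminus M$ has an excluded neighborhood. Such a point violates one of the inequalities, so there are two cases.

*Case 1: $f_i(p,v_i)<0$ for some $i$ and some $v_i\in T_i(x^0)$.* Since $f_i$ is u.s.c., it is negative on $F\times N$ for a neighborhood $F$ of $p$ and an open neighborhood $N$ of $v_i$ in $Y_i$. Since $T_i$ is l.s.c., we may shrink $F$ to a closed neighborhood on which $T_i(x)$ meets $N$. Then (b$_i$) holds.

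*Case 2: $g_i(x_i^0,y^0)<0$ for some $i$.* The set $A_i(y^0)$ is convex, is closed in $X_i$, and misses $x_i^0$. Adding to it a small open convex neighborhood of $0$, we get an open convex set $H\supseteq A_i(y^0)$ whose closure misses $x_i^0$. Now $g_i(\cdot,y^0)<0$ on the compact set $X_i\setminus H$. By the tube lemma, $y^0$ has a closed neighborhood $D$ such that $A_i(y)\subseteq H$ for all $y\in D$. Then (a) holds for
$$C=\{(x,y)\in Z:x_i\in H\},\qquad F=(X\times D)\setminus C,$$
and $F$ is a neighborhood of $p$.

Since $K$ is compact, finitely many excluded sets and members of $\mathcal O$ cover a neighborhood of $K$ in $Z$. This neighborhood contains a set $B\times(Y\cap G)$, where $B$ is a neighborhood of $x^0$ in $X$ and
$$G=\prod_{i\in I}\big(T_i(x^0)+W_i\big).$$
Here the $W_i$ are open convex neighborhoods of $0$, with $W_i=V_i$ for all but finitely many $i$. By the upper semicontinuity of the finitely many remaining $T_i$, we may take $B$ closed and so small that $T(x)\subseteq G$ for all $x\in B$. Then $B\times(Y\setminus G)$ satisfies (a), with witness $X\times(Y\cap G)$.

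Hence all of $B\times Y$ has a finite cover of the required kind. Finitely many of the neighborhoods $B$ cover the compact space $X$, and the lemma follows. ∎

*Proof of Theorem 3.1* Suppose that $M=\emptyset$. Lemma 3.1, with $\mathcal O=\emptyset$, gives excluded sets $F_1,\dots,F_n$ that cover $Z$. For each $F_k$, fix its kind and a witness $C_k$. Put
$$P_k(z)=\begin{cases}C_k&\text{if $F_k$ is of kind (a)},\\ \{(a,v)\in Z:f_i(z,v_i)<0\}&\text{if $F_k$ is of kind (b$_i$)},\end{cases}$$
$$P(z)=\bigcap_{k:\ z\in F_k}P_k(z).$$
By (a) and assumption 2, each $P_k(z)$ is convex, each $P_k^-(r)$ is open, and $z\notin P_k(z)$ whenever $z\in F_k$. Hence $P$ has convex values and has no fixed point. Moreover, for every $r\in Z$ the set
$$P^-(r)=\bigcap_{k=1}^n\big((Z\setminus F_k)\cup P_k^-(r)\big)$$
is open.

The sets $C_1,\dots,C_n$ divide $Z$ into at most $2^n$ nonempty cells, two points being in the same cell when they belong to exactly the same sets $C_k$. Form a finite set $R$ by taking one point from each cell. We claim that $R$ meets $P(z)$ for every $z=(x,y)\in Z$.

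For each $i$ such that $z$ lies in some $F_k$ of kind (b$_i$), select one such index $k=k(i)$. Since $S(z)$ is a product of nonempty sets, and each selected witness restricts a different coordinate, condition (b$_i$) lets us choose $s\in S(z)$ in all the sets $C_{k(i)}$. Let $r\in R$ lie in the cell of $s$, and consider any $k$ with $z\in F_k$.

- If $F_k$ is of kind (a), then $s\in S(z)\subseteq C_k$. So $r\in C_k=P_k(z)$.
- If $F_k$ is of kind (b$_i$), then $s\in C_{k(i)}$. So $r\in C_{k(i)}\subseteq P_{k(i)}(z)=P_k(z)$.

Thus $r\in P(z)$, as claimed. The finitely many open sets $P^-(r)$, $r\in R$, therefore cover $Z$. By Lemma 2.1, $P$ has a fixed point, a contradiction. ∎

**Theorem 3.2** *Under the assumptions of Theorem 3.1, $M$ is compact. If $h$ is l.s.c., then MPSEC I has a solution.*

*Proof* Excluded sets miss $M$, so by Lemma 3.1 every open cover of $M$ has a finite subcover. By Theorem 3.1, $M\neq\emptyset$. Hence an l.s.c. function attains its minimum on $M$. ∎

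**Remark** Some result as strong as Brouwer's theorem must enter any proof of Theorem 3.1. Let $I$ be a singleton, let $X=Y$ be a simplex, and let $\phi:X\to X$ be continuous. For $T(x)=\{\phi(x)\}$, $f=0$ and $g(x,y)=-\|x-y\|$, the feasible points are the pairs $(x,x)$ with $\phi(x)=x$.

**Remark** Without quasiconcavity in $y_i$, the lower-level solution sets need not be convex, so the two-stage proof does not apply. For example, take $T(x)=Y=[-1,1]$ and $f(x,y,v)=y(y-v)$. Assumptions 1 and 2 hold, and the lower-level solution set is $\{-1,0,1\}$.

As in [9], the bilevel problem is a special case.

**Corollary 3.1** *Let $X_i,Y_i,T_i,g_i$ be as in Theorem 3.1, and let $h$ be l.s.c. Let each $\varphi_i:X\times Y_i\to\mathbb R$ be continuous and quasiconvex in its second variable. Then $h$ attains its minimum on the set of $(x,y)\in Z$ such that, for every $i$, $g_i(x_i,y)\ge0$ and $y_i$ minimizes $\varphi_i(x,\cdot)$ over $T_i(x)$.*

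*Proof* Apply Theorem 3.2 with $f_i(x,y_i,v_i)=\varphi_i(x,v_i)-\varphi_i(x,y_i)$. ∎

## 4 Programs with a system of equilibrium constraints of type II

We now allow $f_i$ to depend on all of $y$, and keep the side constraints $g_i(x_i,y)\ge0$ of Section 3. The type II results of [9] have different side constraints and hypotheses, and we do not reprove them here.

**Theorem 4.1** *Let $X_i,Y_i,T_i,g_i$ be as in Theorem 3.1, and let $h$ be l.s.c. Let each $f_i:X\times Y\times Y_i\to\mathbb R$ be u.s.c. and quasiconvex in its last variable, with $f_i(x,y,y_i)\ge0$ for all $(x,y)\in Z$. Then the set of $(x,y)\in Z$ such that, for every $i\in I$,*
$$y_i\in T_i(x),\qquad g_i(x_i,y)\ge0,\qquad f_i(x,y,v_i)\ge0\quad\text{for all }v_i\in T_i(x)$$
*is nonempty and compact, and $h$ attains its minimum on it.*

*Proof* The proofs in Section 3 use only that $f_i(z,v_i)$ is u.s.c. on $Z\times Y_i$, is quasiconvex in $v_i$, and is nonnegative when $v_i=y_i$. They apply unchanged with $f_i(z,v_i)=f_i(x,y,v_i)$. ∎

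**Corollary 4.1** *Let $X_i,Y_i,T_i,g_i$ be as in Theorem 3.1, and let $h$ be l.s.c. Let each $\varphi_i:Y\times Y_i\to\mathbb R$ be continuous and quasiconvex in its second variable. Then $h$ attains its minimum subject to the Nash equilibrium constraints*
$$y_i\in T_i(x),\qquad g_i(x_i,y)\ge0,\qquad \varphi_i(y,v_i)\ge\varphi_i(y,y_i)\quad\text{for all }v_i\in T_i(x)\text{ and all }i\in I.$$

*Proof* Apply Theorem 4.1 with $f_i(x,y,v_i)=\varphi_i(y,v_i)-\varphi_i(y,y_i)$. ∎
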